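# Dimension-Free Approximate Diagonalization and Uniform Convergence of Robust Condensing on Nearby LPV-MPC Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— Robust condensing of a Model Predictive Control (MPC) problem by a blocked QR recursion can be stopped once the recursion has converged, but the number of steps this takes depends on the model. We show that a small change of the model removes the dependence. Every real model that is constant in prediction and has matrices of norm at most $L$ lies within $\epsilon$ of one on which the recursion reaches spectral-norm accuracy $\delta$ in $\mathrm{poly}(L/\epsilon)(1+\log(1/\delta))$ steps. The bound is independent of the horizon and of the numbers of states and inputs, and requires neither stability nor controllability. It follows from our main theorem: every real or complex square matrix of norm at most one is within $\epsilon$ of a matrix over the same field whose eigenvector condition number is $O(\epsilon^{-8})$, whatever the dimension. This answers a 1989 question of Davidson, Herrero, and Salinas. We also prove that the exponent cannot be lower than 2. The perturbations are shown to exist; the cost of computing them is not bounded here.**

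***Index Terms*— Model predictive control, robust variable elimination, QR decomposition, approximate diagonalization, eigenvector condition number, backward error.**

## I. Introduction

Model Predictive Control (MPC) solves an optimization problem at every sample step, often after eliminating the equality constraints that encode the dynamics. In Linear Parameter-Varying (LPV) MPC, this *condensing* operation runs online, because the model changes between samples. Elimination by substitution is numerically fragile for unstable models, whereas a QR decomposition provides an orthonormal parametrization of the trajectories [2].

Cimini and Bemporad [1] introduced a blocked QR recursion, QR-AMPC, for models that are constant in prediction. Once a residual falls below a tolerance, the remaining blocks are filled in by copying, so the arithmetic cost stops growing with the horizon. The step at which this happens depends on the model. A real-time guarantee needs a bound for all the models that the controller may meet, including those with eigenvalues crossing the unit circle. General decay estimates [3], [4] do not supply one, since their constants involve conditioning or regularity margins that can vanish.

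Such margins are easy to create in a well-conditioned modal basis, where one can move eigenvalues and discard weak input couplings. This leads to the problem of *approximate diagonalization* [5]. Banks, Kulkarni, Mukherjee, and Srivastava [6] proved that every complex $n\times n$ matrix is within relative distance $\epsilon$ of one with eigenvector condition number at most $4n^{3/2}(1+1/\epsilon)$. Jain, Sah, and Sawhney [7] obtained $O(n^2\epsilon^{-1}\sqrt{\log(n/\epsilon)})$ for real perturbations of real matrices. Randomized and deterministic algorithms are developed in [8], [9].

To our knowledge, all previous general bounds grow with $n$. As recorded in [6, Sec. 5], Davidson, Herrero, and Salinas [10] asked whether a bound depending only on $\epsilon$ exists. The authors of [6] further asked whether $C/\epsilon$ suffices.

### A. Contribution

We answer both questions. Theorem 3.1 gives the dimension-free bound $C\epsilon^{-7}\log^C(2/\epsilon)$ over the real and the complex field. Theorem 5.1 gives the lower bound $c\,\epsilon^{-2}/\log(1/\epsilon)$, which rules out $C/\epsilon$.

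We then apply the upper bound to condensing. Theorem 4.1 shows that every norm-bounded model has a nearby model, also constant in prediction, on which QR-AMPC converges geometrically. The constants depend only on the norm bound and on the size of the perturbation. The offset of the parametrization decays at the same rate from every stabilizable initial state of the nearby model. Without the perturbation, no dimension-free bound on the number of steps exists.

Section II states the condensing problem. Section III proves the diagonalization theorem, Section IV applies it to MPC, and Section V proves the lower bound. Proofs of the lemmas are in the Appendix.

### B. Notation and definitions

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We write $X'$ for the transpose, $X^*$ for the conjugate transpose, and $\operatorname{He}X=(X+X^*)/2$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_{\rm F}$, and $\kappa(W)=\|W\|\|W^{-1}\|$.

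If $\Lambda$ is normal, then $W^{-1}\Lambda W$ has a complex eigenvector matrix of condition number $\kappa(W)$. The block-diagonal part of a partitioned matrix $X$ is $\operatorname{bd}X$. The $k\times k$ shift $J_k$ satisfies $J_ke_j=e_{j+1}$ for $j<k$ and $J_ke_k=0$. The letters $C,c$ denote positive absolute constants whose values may change between occurrences.

## II. Problem statement

Consider the prediction model
$$x_{k+1}=\mathcal Ax_k+\mathcal Bu_k,\qquad x_k\in\mathbb R^{n_x},\quad u_k\in\mathbb R^{n_u}.\tag{1}$$
For a horizon $p$, stack the *stages* $z_k=(u_{k-1},x_k)$, $k=1,\dots,p$. Then (1) becomes $A'z=b$, where $b=(\mathcal Ax_0,0,\dots,0)$ and
$$(Ay)_k=(-\mathcal B'y_k,\ y_k-\mathcal A'y_{k+1}),\qquad y_{p+1}=0.\tag{2}$$
The matrix $A$ has full column rank. Robust condensing writes the solutions as $z=Z\bar z+s$, where $Z$ is an orthonormal basis of $\ker A'$ and $s$ is the minimum-norm solution.

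QR-AMPC [1, Algorithm 2] computes $A=ER$ with $[E\ Z]$ orthogonal, $E$ block upper triangular, $Z$ block lower triangular, and $R$ block upper bidiagonal. Step $i$ produces the $i$th block column of $E$, the $i$th block row of $R$, and the $i$th block column of $Z$ counted from the right. Each of these two block columns occupies $i$ consecutive stages. Let $E^{(i)}$ and $Z^{(i)}$ be their restrictions to those stages.

A *null trajectory* on a window of stages is a solution of (1) whose state just before the window is zero. We will use two properties.

- **(P1)** The columns of $E^{(i)}$ are orthogonal to all null trajectories of length $i$, and their first $i-1$ stages form null trajectories.
- **(P2)** The columns of $Z^{(i)}$ are an orthonormal basis of those null trajectories of length $i$ that are orthogonal to every null trajectory with zero first stage.

Property (P1) holds because the $i$th block column of $E$ lies in the span of the first $i$ block columns of $A$ and is orthogonal to the first $i-1$. Property (P2) holds because, by a dimension count, the last $i$ block columns of $Z$ span the null trajectories on the last $i$ stages.

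Let $X_i$ consist of the last $n_x$ rows of $Z^{(i)}$, and define the residual
$$r_i=\|\mathcal AX_i\|.\tag{3}$$
It does not depend on $p\ge i$. The stopping test [1, (45)] uses $\|\mathcal AX_i\|_{\rm F}\le\sqrt{n_u}\,r_i$. If the algorithm stops at step $i$, the missing blocks are filled with shifted copies of those from step $i$ [1, (46)]. Denote the resulting matrices by $\hat E,\hat Z,\hat R$.

*Lemma 2.1:* For every model and every stopping step $i<p$, the matrix $[\hat E\ \hat Z]$ is exactly orthogonal, and
$$\|A-\hat E\hat R\|=\|A'\hat Z\|=r_i.$$

*Proof:* See Appendix A. ∎

*Example 2.1:* Let $\mathcal A=2J_{n_x}$ and $\mathcal B=e_1$. The impulse response is $x_k=2^{k-1}e_k$ for $k\le n_x$, and it is orthogonal to its delays. By (P2), $Z^{(i)}$ is this response, normalized together with its input $u_0=1$. Hence
$$r_i^2=\frac{3\cdot4^i}{4^i+2}\ge2,\qquad 1\le i<n_x.$$

A norm bound alone therefore does not limit the number of steps. We ask whether it does so when the model may be changed by a prescribed amount $\epsilon$.

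## III. Dimension-free approximate diagonalization

Three lemmas prepare the main theorem. The first regularizes the resolvent by maximizing a penalized log-determinant. Using a maximizer to stay away from zeros is familiar from polynomial plank theorems [12]. Here, rank-one variations show that a Frobenius penalty controls the spectral norm of the maximizer.

Let $\mu$ be normalized area measure on the square $|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\le5$.

*Lemma 3.1:* For every $\mathcal A\in\mathbb F^{n\times n}$ and $h>0$, there is $M\in\mathbb F^{n\times n}$ with $\|M-\mathcal A\|\le2h$ such that
$$\int\log\left(1+\sigma^2|v^*(\zeta I-M)^{-1}u|^2\right)d\mu(\zeta)\le\frac{6\sigma}{h}\tag{4}$$
for all $\sigma>0$ and all unit vectors $u,v\in\mathbb F^n$.

*Proof:* See Appendix B. ∎

The second lemma is a Sylvester estimate in the spirit of [13]. Its constant does not depend on the number of blocks.

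*Lemma 3.2:* Let $a>0$ and $\xi\in\mathbb R$. Let $\Lambda$ be block diagonal, with blocks indexed by distinct integers $j$ and of the form
$$\Lambda_j=(\xi+ja)I+\Psi_j,\qquad\|\operatorname{He}\Psi_j\|\le3a/8.$$
For every $X$, there is a unique $\Omega$ satisfying
$$\Lambda\Omega-\Omega\Lambda=X-\operatorname{bd}X,\qquad\operatorname{bd}\Omega=0.\tag{5}$$
Moreover, $\|\Omega\|\le C\|X\|/a$, and $\Omega_{jl}=0$ whenever $X_{jl}=0$.

*Proof:* See Appendix C. ∎

The third lemma shows that a Hermitian part can be prescribed in badly conditioned coordinates at small cost in the original ones. It combines the matrix arithmetic–geometric mean inequality [14] with the logarithmic bound for triangular truncation [15].

*Lemma 3.3:* Let $W$ be invertible, $Y$ Hermitian, and $\Sigma=WW^*$. Let $U$ solve $\Sigma U+U\Sigma=2Y$, and put $X(W,Y)=\Sigma U$. Then $X=X(W,Y)$ satisfies
$$\operatorname{He}X=Y,\qquad\|W^{-1}XW\|\le\|Y\|,\qquad\|X\|\le C\log\big(2+\log\kappa(W)\big)\|Y\|.\tag{6}$$

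*Proof:* See Appendix D. ∎

*Theorem 3.1:* Let $\mathcal A\in\mathbb F^{n\times n}$, $\|\mathcal A\|\le1$, and $0<\epsilon\le1$. There are an invertible $W\in\mathbb F^{n\times n}$ and a normal $\Lambda\in\mathbb F^{n\times n}$ such that
$$\|\mathcal A-W^{-1}\Lambda W\|\le\epsilon,\qquad\kappa(W)\le C\epsilon^{-7}\log^C(2/\epsilon).\tag{7}$$
In particular, $\kappa(W)\le C\epsilon^{-8}$, independently of $n$.

*Proof:* Set $h=\epsilon/3$ and take $M$ from Lemma 3.1, so that $\|M\|\le2$. Divide the plane into the strips
$$(j-\tfrac12)h\le\operatorname{Re}\zeta<(j+\tfrac12)h,\qquad j\in\mathbb Z.$$
Each strip is invariant under conjugation, so its spectral subspace is defined over $\mathbb F$. In a suitable orthonormal basis,
$$M=\begin{bmatrix}T_0&T_{01}\\0&T_1\end{bmatrix},\tag{8}$$
where $T_0$ has its spectrum in the even strips and $T_1$ in the odd strips. An empty block is simply omitted.

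In Steps 1–3, $T$ is either diagonal block, and $j$ ranges over the integers of the corresponding parity with $|jh|\le3$. The resolvent of $T$ is a diagonal block of that of $M$, so (4) also holds for $T$.

*Step 1: A contour estimate.* Let $\mathcal C_j$ be the boundary of the rectangle
$$|\operatorname{Re}\zeta-jh|\le5h/8,\qquad|\operatorname{Im}\zeta|\le3.$$
These rectangles are disjoint and together enclose the spectrum of $T$. Let $\mathcal V$ be the union of their vertical sides. It has length at most $C/h$ and distance at least $h/8$ from the spectrum of $T$.

Fix unit vectors $u,v$ over $\mathbb F$, and put
$$g(\zeta)=v^*(\zeta I-T)^{-1}u,\qquad\phi_\sigma=\log(1+\sigma^2|g|^2).$$
The function $\phi_\sigma$ is nonnegative, and it is subharmonic away from the spectrum of $T$. Its value at $\zeta\in\mathcal V$ is therefore at most its mean on the disk of radius $h/16$ around $\zeta$. Any disk of that radius meets $\mathcal V$ in length at most $h/8$. Using (4), first pointwise and then after integration along $\mathcal V$, we get
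$$\sup_{\mathcal V}\phi_\sigma\le\frac{C\sigma}{h^3},\qquad\int_{\mathcal V}\phi_\sigma\,|d\zeta|\le\frac{C\sigma}{h^2}.$$

The first inequality with $\sigma=h^3$ gives $|g|\le Ch^{-3}$ on $\mathcal V$. The second with $\sigma=1/\tau$ shows that the subset of $\mathcal V$ where $|g|>\tau$ has length at most $C/(h^2\tau)$. The horizontal sides have bounded total length, and $|g|\le1$ on them. Consequently,
$$\sum_j\int_{\mathcal C_j}|g|\,|d\zeta|\le C+C\int_0^{Ch^{-3}}\min\Big\{\frac1h,\frac1{h^2\tau}\Big\}d\tau\le K,\tag{9}$$
where $K=Ch^{-2}\log(1/h)$.

*Step 2: An adapted inner product.* Let $P_j$ be the spectral projector of $T$ for strip $j$. For real $t$, define the matrix over $\mathbb F$
$$F_j(t)=e^{t(T-jhI)}P_j=\frac1{2\pi\mathrm i}\oint_{\mathcal C_j}e^{t(\zeta-jh)}(\zeta I-T)^{-1}d\zeta.$$
By (9), $\|\sum_j\pm F_j(t)\|\le Ke^{5h|t|/8}$ for every choice of signs. Averaging over the signs gives
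$$\sum_j\|F_j(t)x\|^2\le K^2e^{5h|t|/4}\|x\|^2.$$
Following the renorming idea of Rota [16], set
$$\|x\|_G^2=\sum_j\int_{\mathbb R}e^{-3h|t|/2}\|F_j(t)x\|^2dt.$$
Then $\|x\|_G^2\le8K^2\|x\|^2/h$. For a lower bound, note that $\|P_jx\|\le e^5\|F_j(t)x\|$ when $|t|\le1$, and that $\|x\|^2\le(C/h)\sum_j\|P_jx\|^2$. Hence $\|x\|_G^2\ge ch\|x\|^2$.

The ranges of the $P_j$ are mutually orthogonal in the new inner product. For $x$ in the range of $P_j$, a shift of the integration variable gives
$$\|e^{t(T-jhI)}x\|_G\le e^{3h|t|/4}\|x\|_G.\tag{10}$$
Choose a $G$-orthonormal basis in each range, and let $W(0)$ map a vector to its coordinates. Differentiating (10) at $t=0$ from both sides yields
$$W(0)TW(0)^{-1}=D+S(0)+Y,\qquad\|Y\|\le\tfrac34h,\qquad\kappa(W(0))\le CK/h.\tag{11}$$
Here $D=\operatorname{diag}(jhI)$, the matrix $S(0)$ is block diagonal and skew-Hermitian, and $Y$ is block diagonal and Hermitian.

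*Step 3: Removing $Y$.* Subtracting $Y$ directly could change $T$ by as much as $\kappa(W(0))\|Y\|$. We remove it gradually instead, while updating the coordinates.

For $0\le t\le1$, an invertible $W$, and a block-diagonal skew-Hermitian $S$, put
$$\Lambda=D+S+(1-t)Y,\qquad X=X(W,-Y).$$
Let $\Omega$ solve (5). Lemma 3.2 applies with $a=2h$. Consider the differential equations
$$\dot W=\Omega W,\qquad\dot S=\operatorname{bd}X+Y,\tag{12}$$
with the initial values from (11). Their right-hand sides are smooth and defined over $\mathbb F$. Since $\operatorname{He}X=-Y$, the matrix $\dot S$ is block diagonal and skew-Hermitian.

Along a solution, $\dot\Lambda=\operatorname{bd}X$. Therefore
$$\frac{d}{dt}\big(W^{-1}\Lambda W\big)=W^{-1}\big(\dot\Lambda+\Lambda\Omega-\Omega\Lambda\big)W=W^{-1}XW.\tag{13}$$
By (6), this derivative has norm at most $3h/4$.

Both $\log\|W\|$ and $\log\|W^{-1}\|$ increase at rate at most $\|\Omega\|$. Lemmas 3.2 and 3.3 give
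$$\|\Omega\|\le C\log\big(2+\log\kappa(W)\big).$$
Let $\ell_0=\log\kappa(W(0))$, and let $\ell$ be the maximum of $\log\kappa(W)$ on any interval of existence $[0,t]\subseteq[0,1]$. Then $\ell\le\ell_0+C\log(2+\ell)$. This implies first $\ell\le2\ell_0+C$, and then
$$\ell\le\ell_0+C\log(2+\ell_0).$$
Thus $W$, $W^{-1}$, and $S$ remain bounded, and the solution extends to $t=1$. At that time $\Lambda=D+S(1)$ is normal.

Applying this to both blocks of (8) gives normal matrices $\Lambda^{(0)},\Lambda^{(1)}$ and invertible matrices $W_0,W_1$ with
$$\|W_l^{-1}\Lambda^{(l)}W_l-T_l\|\le\tfrac34h,\qquad\kappa(W_l)\le Ch^{-3}\log^C(1/h),\qquad l=0,1.\tag{14}$$

*Step 4: Joining the two blocks.* Replace each $T_l$ in (8) by $W_l^{-1}\Lambda^{(l)}W_l$. The resulting matrix $\tilde M$ is within $2h+3h/4\le\epsilon$ of $\mathcal A$.

Rescale so that $\|W_0\|=h$ and $\|W_1^{-1}\|=1$, and put $\bar W=\operatorname{diag}(W_0,W_1)$. Then $\kappa(\bar W)\le\kappa(W_0)\kappa(W_1)/h$, and
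$$\bar W\tilde M\bar W^{-1}=\Lambda+X,\qquad\Lambda=\operatorname{diag}(\Lambda^{(0)},\Lambda^{(1)}).$$
The only nonzero block of $X$ is its upper right corner $W_0T_{01}W_1^{-1}$, so $\|X\|\le2h$.

Apply Lemma 3.2 to the partition into all strips, now with $a=h$. The solution $\Omega$ is supported in the same corner and has norm at most $C$. Products of two matrices supported in that corner vanish. Hence $(I+\Omega)^{-1}=I-\Omega$ and
$$(I+\Omega)(\Lambda+X)(I-\Omega)=\Lambda.$$
Taking $W=(I+\Omega)\bar W$ and using (14) proves (7). ∎

Once the eigenvectors are well conditioned, the eigenvalues can be rounded.

*Corollary 3.1:* Let $L\ge1$ and $0<\epsilon\le1/2$. Put $\bar\kappa=C(L/\epsilon)^8$, with $C$ sufficiently large, and $\eta=\epsilon/(6\bar\kappa)$. Every $\mathcal A\in\mathbb F^{n\times n}$ with $\|\mathcal A\|\le L$ is within $\epsilon$ of a matrix $\tilde{\mathcal A}=W^{-1}\Lambda W$ such that:

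1. $W$ and $\Lambda$ are over $\mathbb F$, $\Lambda$ is normal, and $\kappa(W)\le\bar\kappa$;
2. all eigenvalues belong to $\eta(\mathbb Z+\mathrm i\mathbb Z)$ and have distance at least $\eta$ from the unit circle.

In particular, the minimal polynomial of $\tilde{\mathcal A}$ has degree at most $C(L/\eta)^2$.

*Proof:* Apply Theorem 3.1 to $\mathcal A/L$ with tolerance $\epsilon/(2L)$. Move each eigenvalue radially by at most $2\eta$ so that its distance from the unit circle is at least $2\eta$. Then round it to a nearest lattice point, breaking ties symmetrically under conjugation. This changes the normal factor by at most $3\eta$, and keeps it real if it was real. The additional perturbation is at most $3\eta\bar\kappa=\epsilon/2$. The degree bound follows by counting lattice points in the disk of radius $2L$. ∎

*Remark 3.1:* A quasidiagonal operator on a separable Hilbert space is a norm limit of bounded direct sums of matrices. Corollary 3.1 applies to all summands with one finite set of eigenvalues. Hence every quasidiagonal operator is a norm limit of algebraic quasidiagonal operators. This settles the operator-theoretic form of the question in [10]; see also [11].

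## IV. Implications for Model Predictive Control

Call a state *stabilizable* for a model if some input sequence drives it asymptotically to zero.

*Theorem 4.1:* Let $L\ge1$ and $0<\epsilon\le1/2$. There is a number $N\le C(L/\epsilon)^C$, depending only on $L$ and $\epsilon$, with the following property. For every real model with $\|\mathcal A\|,\|\mathcal B\|\le L$, there is a real model $(\tilde{\mathcal A},\tilde{\mathcal B})$ with
$$\|\tilde{\mathcal A}-\mathcal A\|\le\epsilon,\qquad\|\tilde{\mathcal B}-\mathcal B\|\le\epsilon,$$
for which the following statements hold at every horizon $p$.

1. If $x_0$ is stabilizable for the new model, its minimum-norm solution satisfies $\|s_k\|\le e^{N-k/N}\|x_0\|$ for $k=1,\dots,p$.
2. The residuals of QR-AMPC on the new model satisfy $r_i\le e^{N-i/N}$.
3. For $0<\delta<1$, running QR-AMPC on the new model for
$$i_c=\min\big\{p,\ \lceil N(N+\log(1/\delta))\rceil\big\}$$
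steps gives an exactly orthogonal $[\hat E\ \hat Z]$ with
$$\|\tilde A-\hat E\hat R\|\le\delta,\qquad\|A-\hat E\hat R\|\le2\epsilon+\delta.$$
Here $A$ and $\tilde A$ are the constraint matrices of the original and new models.

*Proof:* Take $\tilde{\mathcal A}=W^{-1}\Lambda W$ from Corollary 3.1, scaled so that $\|W\|=1$. Let $d\le C(L/\eta)^2$ be its number of distinct eigenvalues, and let $\Pi_\lambda$ be the orthogonal eigenprojectors of $\Lambda$ over $\mathbb C$. With $\gamma=\eta/\bar\kappa$, we have
$$\|(\zeta I-\tilde{\mathcal A})^{-1}\|\le1/\gamma,\qquad|\zeta|=1.\tag{15}$$

*The input matrix.* Obtain $B_\lambda$ from $\Pi_\lambda W\mathcal B$ by setting to zero all singular values below $\beta=\epsilon/(d\bar\kappa)$. Put
$$\tilde{\mathcal B}=W^{-1}\sum_\lambda B_\lambda.$$
This matrix is real because $B_{\bar\lambda}=\overline{B_\lambda}$, and it is within $\epsilon$ of $\mathcal B$. Define
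$$\mathcal X=\{x\in\mathbb R^{n_x}:\ \Pi_\lambda Wx\in\operatorname{range}B_\lambda\text{ whenever }|\lambda|>1\}.$$
This subspace is invariant under $\tilde{\mathcal A}$ and contains the range of $\tilde{\mathcal B}$. It also contains every stabilizable state, since the component of $\Pi_\lambda Wx_k$ orthogonal to the range of $B_\lambda$ is multiplied by $\lambda$ at each step.

*A trajectory of bounded norm.* Let $x_0\in\mathcal X$, and let $\ell_\lambda$ be the Lagrange polynomials of the $d$ eigenvalues. Define inputs by
$$\sum_{k=0}^{d-1}u_k\zeta^{d-1-k}=-\sum_{|\lambda|>1}\lambda^d\ell_\lambda(\zeta)B_\lambda^+\Pi_\lambda Wx_0,$$
where $B_\lambda^+$ is the pseudoinverse. They are real by conjugation symmetry. For $|\lambda|>1$,
$$\Pi_\lambda Wx_d=\lambda^d\Pi_\lambda Wx_0+B_\lambda\sum_{k=0}^{d-1}\lambda^{d-1-k}u_k=0.$$
With zero inputs thereafter, $\|x_{d+k}\|\le\bar\kappa(1-\eta)^k\|x_d\|$.

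The absolute values of the coefficients of $\ell_\lambda$ sum to at most $(3L/\eta)^{d-1}$. Also, $\|B_\lambda^+\|\le1/\beta$ and $\|\tilde{\mathcal A}\|,\|\tilde{\mathcal B}\|\le2L$. The whole infinite trajectory therefore has norm at most $\Xi\|x_0\|$, where $\Xi\ge1$ and
$$\log\Xi\le Cd\log(L/\epsilon).\tag{16}$$

*Decay of the minimum-norm solution.* Trajectories starting in $\mathcal X$ stay there. For this part of the proof, we may thus restrict the model to $\mathcal X$, in orthonormal coordinates. The norm bounds and (15) are preserved.

For $b=(f,0,\dots,0)$, the minimum-norm solution is $s=\tilde Ay$, where $\tilde A'\tilde Ay=b$. Choosing $u_0=0$, $x_1=f$, and continuing with the trajectory just constructed gives
$$f'y_1=\|s\|^2\le2\Xi^2\|f\|^2.$$
The map $f\mapsto y_1$ is a diagonal block of $(\tilde A'\tilde A)^{-1}$, so it is symmetric and positive definite. It follows that
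$$\|y_1\|\le2\Xi^2\|f\|.\tag{17}$$

For any $w=(w_1,\dots,w_p)$, extend $w$ by zeros to all integer indices. By (15) and Parseval's identity, the sequence $w_k-\tilde{\mathcal A}'w_{k+1}$ has norm at least $\gamma\|w\|$. The only term of this sequence that can be nonzero and is absent from (2) is the one at $k=0$. Hence
$$\gamma^2\|w\|^2\le\|\tilde Aw\|^2+4L^2\|w_1\|^2.\tag{18}$$

We now use exponential weights, as in the method of Combes and Thomas [17]. Put $\alpha=\gamma/(3L)$, $\omega_k=e^{\alpha(k-1)}$, and $w_k=\omega_ky_k$. The matrix $\tilde A'\tilde A$ is block tridiagonal with superdiagonal blocks $-\tilde{\mathcal A}'$. Expanding its quadratic form gives
$$\|\tilde Aw\|^2=f'y_1+\sum_{k=1}^{p-1}(\omega_{k+1}-\omega_k)^2\,y_k'\tilde{\mathcal A}'y_{k+1}\le f'y_1+4L\alpha^2\|w\|^2,$$
where we used $(\omega_{k+1}-\omega_k)^2\le2\alpha^2\omega_k\omega_{k+1}$.

Since $4L\alpha^2\le\gamma^2/2$, inequalities (17) and (18) imply $\|w\|\le CL\Xi^2\|f\|/\gamma$. Taking $f=\tilde{\mathcal A}x_0$ and using (2), we obtain
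$$\|s_k\|\le CL^3\Xi^2\gamma^{-1}e^{-\alpha k}\|x_0\|,\qquad x_0\in\mathcal X.\tag{19}$$
Both $1/\alpha$ and, by (16), the logarithm of the prefactor are bounded by $C(L/\epsilon)^C$. This proves statement 1.

*The QR residual.* Let $i\ge2$ and let $z$ be a unit vector in the range of $Z^{(i)}$. Its first state is $x_1=\tilde{\mathcal B}u_0\in\mathcal X$, with $\|x_1\|\le1$. By (P2), its remaining stages form the minimum-norm trajectory of length $i-1$ from $x_1$. Applying (19) to the last stage gives
$$r_i\le CL^4\Xi^2\gamma^{-1}e^{-\alpha i}.$$
Also $r_1\le2L$. Enlarging $N$ proves statement 2.

Statement 3 follows from Lemma 2.1 and $\|A-\tilde A\|\le2\epsilon$. If $i_c=p$, the factorization of $\tilde A$ is exact. ∎

*Remark 4.1:* The perturbed model is independent of $p$, $x_0$, and $\delta$. The theorem bounds the number of QR steps; the cost of each step still depends on $n_x$ and $n_u$. It is a backward-error result, and it does not assert that the two MPC problems have nearby optimizers. The Frobenius stopping test of [1] requires at most $\lceil\frac12N\log n_u\rceil$ additional steps.

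## V. A lower bound

Jordan blocks show that the exponent in Theorem 3.1 cannot be smaller than 1 [6]. We obtain a stronger obstruction by coupling a Jordan block to a planar lattice of modes. The proof uses the standard Schur complement reduction for perturbed Jordan blocks; see [18].

*Theorem 5.1:* For every sufficiently small $\epsilon>0$, there is a real matrix $\mathcal A$ with $\|\mathcal A\|\le1$ such that every complex matrix $W^{-1}\Lambda W$ within $\epsilon$ of $\mathcal A$, with $\Lambda$ diagonal, satisfies
$$\kappa(W)\ge\frac{c}{\epsilon^2\log(1/\epsilon)}.$$

*Proof:* By scaling, it suffices to construct an example of norm at most 2. Let $D$ be a large absolute constant, and put $a=D\epsilon$ and $\tau=a\log(1/a)$. Let $\zeta_1,\dots,\zeta_q$ be the points of $D\tau(\mathbb Z+\mathrm i\mathbb Z)$ in the disk $|\zeta|\le1/4$. Their number is of order $(D\tau)^{-2}$.

Set $H=\operatorname{diag}(\zeta_jI+\tau J_3)$. Let $b_1$ and $b_3$ stack $q$ copies of $\sqrt{a\tau}\,e_1$ and $\sqrt{a\tau}\,e_3$, respectively. Choose $k\ge2$ with $2^{-k}\le\epsilon$, and define
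$$\mathcal A=\begin{bmatrix}J_k+ae_1e_k'&-e_1b_3'\\b_1e_k'&H\end{bmatrix}.$$
Since $\|b_1\|^2=\|b_3\|^2\le Ca/\tau\to0$, we have $\|\mathcal A\|\le2$ for small $\epsilon$. Conjugation followed by the exchange of conjugate blocks is an antiunitary involution commuting with $\mathcal A$. Thus $\mathcal A$ is unitarily similar to a real matrix.

Delete row 1 and column $k$ of $\zeta I-\mathcal A$. The remaining matrix is
$$G(\zeta)=\operatorname{diag}(-I+\zeta J_{k-1}',\ \zeta I-H),$$
and the corresponding scalar Schur complement is
$$f(\zeta)=\zeta^k-a+a\sum_{l=1}^q\frac{\tau^3}{(\zeta-\zeta_l)^3}.$$
The right and left elimination vectors are
$$v=\big(\zeta^{k-1},\dots,\zeta,1,\ (\zeta I-H)^{-1}b_1\big),\qquad w'=\big(1,\zeta,\dots,\zeta^{k-1},\ -b_3'(\zeta I-H)^{-1}\big).$$

Fix $j$ and write $\zeta=\zeta_j+\tau\omega$ with $|\omega-1|\le1/2$. For small $\epsilon$ we have $|\zeta|\le1/2$. The $l$th block of $(\zeta I-H)^{-1}$ has norm at most $C/|\zeta-\zeta_l|$, and summation over the lattice gives
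$$\sum_l|\zeta-\zeta_l|^{-2}\le C\tau^{-2}\log(1/\tau),\qquad\sum_{l\ne j}\tau^3|\zeta-\zeta_l|^{-3}\le CD^{-3}.$$
Hence $\|G^{-1}\|\le C/\tau$ and $\|v\|,\|w\|\le C$, with constants independent of $D$.

Let $\|\Delta\|\le\epsilon$, and let $\tilde G$ and $\tilde f$ be the corresponding quantities for $\mathcal A+\Delta$. Since $\epsilon/\tau\to0$, the matrix $\tilde G$ is invertible on the disk, with $\epsilon\|\tilde G^{-1}\|\le1$. In particular, $\tilde f$ is holomorphic there. Performing the unperturbed row and column eliminations first shows that
$$|\tilde f-f|\le|w'\Delta v|+\|w'\Delta\|\,\|\tilde G^{-1}\|\,\|\Delta v\|\le C\epsilon.$$
Consequently,
$$\left|a^{-1}\tilde f(\zeta_j+\tau\omega)-(\omega^{-3}-1)\right|\le C/D.$$
For $D$ large enough, Rouché's theorem gives a simple zero $\lambda_j$ of $\tilde f$ with $|\omega-1|<1/4$. Cauchy's estimate bounds the derivative of $\tilde f$ at $\lambda_j$ by $Ca/\tau$.

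The function
$$e_k'(\zeta I-\mathcal A-\Delta)^{-1}e_1=1/\tilde f(\zeta)$$
therefore has $q$ distinct poles with residues of modulus at least $c\tau/a$. If $\mathcal A+\Delta=W^{-1}\Lambda W$, the Cauchy–Schwarz inequality bounds the sum of the moduli of all its residues by $\|e_k'W^{-1}\|\|We_1\|\le\kappa(W)$. With $D$ now fixed,
$$\kappa(W)\ge\frac{cq\tau}{a}\ge\frac{c}{a\tau}\ge\frac{c}{\epsilon^2\log(1/\epsilon)}.\qquad∎$$

## VI. Conclusions

Every matrix can be approximated to relative accuracy $\epsilon$ by one whose eigenvector condition number is polynomial in $1/\epsilon$ and independent of the dimension. The optimal exponent lies between 2 and 7. As a consequence, every norm-bounded LPV prediction model has a nearby model on which robust condensing converges geometrically, uniformly in the horizon and in the system dimensions.

The step bound is far too large to serve as a design rule, and Lemma 3.1 uses a global maximizer for which we give no efficient algorithm. Determining the optimal exponents and computing the perturbation efficiently remain open.

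## Appendix

### A. Proof of Lemma 2.1

The block column $\hat E_j$ occupies the window $[\max(1,j-i+1),j]$, and $\hat Z_l$ occupies $[l,\min(p,l+i-1)]$. Each has orthonormal columns. We check that different block columns are orthogonal.

Let $j<l$. The restriction of $\hat E_l$ to the window of $\hat E_j$ consists of null trajectories, so (P1) gives $\hat E_j'\hat E_l=0$. The restriction of $\hat Z_l$ to the window of $\hat Z_j$ consists of null trajectories with zero first stage, so (P2) gives $\hat Z_j'\hat Z_l=0$.

For a mixed pair $\hat E_j,\hat Z_l$, there are two cases.

- If the window of $\hat Z_l$ starts no earlier than that of $\hat E_j$, it also ends no earlier. The restriction of $\hat Z_l$ to the window of $\hat E_j$ then consists of null trajectories, and (P1) applies.
- Otherwise $l\le j-i$, so the window of $\hat Z_l$ ends before stage $j$. The restriction of $\hat E_j$ to it consists of null trajectories with zero first stage, and (P2) applies.

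Thus the square matrix $[\hat E\ \hat Z]$ is orthogonal.

Since $A'$ is block lower bidiagonal and Toeplitz in the stage partition, $A'\hat E_j$ is a shifted copy of $A'\hat E_i$ for $j>i$, truncated at the horizon. Hence $\hat E'A=\hat R$. For $l\le p-i$, the only possibly nonzero block of $A'\hat Z_l$ is $-\mathcal AX_i$, in block row $l+i$. For larger $l$, $A'\hat Z_l=0$. Therefore $\|A'\hat Z\|=r_i$, and the identity $A-\hat E\hat R=\hat Z\hat Z'A$ completes the proof.

### B. Proof of Lemma 3.1

On $\mathbb F^{n\times n}$, consider
$$\Phi(\Delta)=\int\log|\det(\zeta I-\mathcal A-\Delta)|\,d\mu(\zeta)-\frac{\|\Delta\|_{\rm F}^2}{h^2}.$$
The integral is the sum of the logarithmic potential of $\mu$ over the eigenvalues of $\mathcal A+\Delta$. It is continuous and at most $n\log(8+\|\mathcal A+\Delta\|)$. Thus $\Phi$ attains a maximum at some $\Delta$. Put $M=\mathcal A+\Delta$.

Fix unit vectors $u,v\in\mathbb F^n$, and define
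$$g(\zeta)=h\,v^*(\zeta I-M)^{-1}u,\qquad d=\frac{\operatorname{Re}(u^*\Delta v)}h,\qquad H(t)=\int\log|1-tg|\,d\mu.$$
Compare $\Delta$ with $\Delta+ht\,uv^*$. The rank-one determinant formula gives
$$H(t)\le(t+d)^2-d^2,\qquad t\in\mathbb R.\tag{20}$$
Because $g$ is rational, $\log(1+|g|)$ is $\mu$-integrable. This justifies the exchanges of integrals below.

For each $\zeta$ outside the spectrum, write $1-tg=a_0+a_1(t+d)$, and put
$$\log m(\zeta)=\frac1{2\pi}\int_0^{2\pi}\log|a_0+2a_1\cos\theta|\,d\theta.$$
This is the logarithmic Mahler measure of the polynomial $a_1\omega^2+a_0\omega+a_1$. Jensen's formula gives $|a_1|\le m$ and $|a_0|\le2m$. Hence $|1-tg|\le(2+|t+d|)m$.

Averaging (20) at $t=-d+2\cos\theta$ gives $\int\log m\,d\mu\le2-d^2$. Therefore
$$H(t)\le\log(2+|t+d|)+2-d^2.\tag{21}$$
At $t=0$ this reads $d^2\le2+\log(2+|d|)$, which forces $|d|\le2$. Since $u,v$ were arbitrary, $\|\Delta\|\le2h$.

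Inequalities (20) and (21) now yield
$$\tfrac12\big(H(t)+H(-t)\big)\le\min\{t^2,\ 2+\log(4+|t|)\}.\tag{22}$$
For $\rho>0$ and any complex number $g$, the Poisson formula in a half-plane gives
$$\int_{\mathbb R}\log|1-tg|\,\frac{\rho\,dt}{\pi(\rho^2+t^2)}=\tfrac12\log\big(1+2\rho|\operatorname{Im}g|+\rho^2|g|^2\big).$$
Integrate this identity against $\mu$. The kernel is even in $t$, so (22) implies
$$\frac12\int\log(1+\rho^2|g|^2)\,d\mu\le\frac{2\rho}{\pi}\left(2+\int_2^\infty\frac{2+\log(4+t)}{t^2}\,dt\right)\le3\rho.$$
Taking $\rho=\sigma/h$ proves (4).

### C. Proof of Lemma 3.2

Distinct blocks of $\Lambda$ have disjoint spectra, so (5) has a unique solution, determined block by block. For $j>l$, it is
$$\Omega_{jl}=\int_0^\infty e^{-ta(j-l)}e^{-t\Psi_j}X_{jl}e^{t\Psi_l}\,dt.$$

For a summable scalar sequence $(c_k)$, the map $X\mapsto(c_{j-l}X_{jl})$ equals
$$\frac1{2\pi}\int_0^{2\pi}\Big(\sum_kc_ke^{-\mathrm ik\theta}\Big)U_\theta XU_\theta^*\,d\theta,\qquad U_\theta=\operatorname{diag}(e^{\mathrm ij\theta}I).$$
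Its norm is at most $(\sum_k|c_k|^2)^{1/2}$, by the Cauchy–Schwarz inequality and Parseval's identity. For $c_k=e^{-tak}$ when $k\ge1$ and $c_k=0$ otherwise, this bound is $(e^{2at}-1)^{-1/2}$.

Since $\|e^{\pm t\Psi_j}\|\le e^{3at/8}$ for $t\ge0$, the part of $\Omega$ with $j>l$ has norm at most
$$\|X\|\int_0^\infty\frac{e^{3at/4}}{\sqrt{e^{2at}-1}}\,dt\le\frac{C\|X\|}{a}.$$
For $j<l$, use $\Omega_{jl}=-\int_0^\infty e^{t\Lambda_j}X_{jl}e^{-t\Lambda_l}dt$ and the same argument.

### D. Proof of Lemma 3.3

The solution $U=2\int_0^\infty e^{-t\Sigma}Ye^{-t\Sigma}dt$ is Hermitian, so $X+X^*=2Y$. Put $V=\Sigma^{1/2}U\Sigma^{1/2}$. The linear map $Y\mapsto V$ preserves the semidefinite order and maps $I$ to $I$. Hence $\|V\|\le\|Y\|$. Writing $W=\Sigma^{1/2}O$ with $O$ unitary gives $W^{-1}XW=O^*VO$, which proves the second assertion.

Group the eigenspaces of $\Sigma^{1/2}$ into levels, with level $j$ containing the eigenvalues in $[2^j,2^{j+1})$. There are $\ell\le2+\log_2\kappa(W)$ nonempty levels. Since $X=\Sigma^{1/2}V\Sigma^{-1/2}$,
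$$\|X_{jl}\|\le2^{j-l+1}\|Y\|.$$
Summing over block diagonals, the upper triangular part of $X$ has norm at most $4\|Y\|$, and its strictly upper triangular part has norm at most $2\|Y\|$.

By $X+X^*=2Y$, the strictly lower triangular part of $X$ is twice that of $Y$, minus the adjoint of the strictly upper triangular part of $X$. The strictly lower triangular part of $Y$ has norm at most $\lceil\log_2\ell\rceil\|Y\|$. Indeed, halving the list of levels splits it into one corner of norm at most $\|Y\|$ and a direct sum of two smaller triangular parts. Thus
$$\|X\|\le\big(6+2\lceil\log_2\ell\rceil\big)\|Y\|,$$
which proves the last assertion.
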